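# HOW COMPRESSIBLE IS THE FDE MATRIX? TIGHT RATES FOR BLOCKWISE PCA VIA THE NOISE STABILITY OF HAMMING VORONOI PARTITIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fixed-Dimensional Encoding (FDE) hashes the $n$ tokens of a document into $2^k$ buckets and fills each empty bucket from the nearest occupied one. AC-FDE compresses the resulting matrix by blockwise PCA. We determine, up to constants, how much energy this compression can lose. With $\binom{k}{\le L}$ components per projected coordinate and $L$ up to a constant fraction of $k$, the worst-case loss is $\Theta(\min\{1,\sqrt{\ln n/L}\})$ for random hyperplanes and $\Theta(\min\{1,\ln n/\sqrt L,\sqrt{k\ln n}/L\})$ for arbitrary ones. The upper bounds hold for every corpus. They are due to the filling step, without which the spectrum can be flat. The main tool is a new inequality: the Boolean surface area of a Voronoi partition of the Hamming cube is at most a constant times its entropy. It also gives the optimal noise sensitivity $O(\sqrt\delta\log n)$ for nearest-neighbor classifiers with $n$ Boolean anchors. Finally, we show that blockwise PCA can keep almost all the energy and still rank every exact match last.

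## 1 INTRODUCTION

Multi-vector retrieval [15] scores a document by matching each query token to its most similar document token. MUVERA [6] approximates this **MaxSim score** by one inner product between fixed-dimensional encodings. The encodings are long, and AC-FDE [1] shortens them by applying PCA separately to each repetition.

Why should this compression work? The explanation in [1] is a stable-rank bound. It assumes that all vectors sharing a bucket, across the whole corpus, are nearly collinear. It is proved for empty buckets filled with zeros, and it weakens when they are filled with surrogate tokens. As [1] notes, stable rank also does not control reconstruction error. We therefore ask: **with no assumption on the corpus, how many principal components does an FDE block need?**

The answer depends on surrogate filling. In the regime where MUVERA has guarantees, almost every bucket is empty. A row of the FDE matrix is then essentially a function on the cube $\{\pm1\}^k$ that is constant on the Voronoi cells of the document's token signatures. First, we prove that **every such partition is noise stable**, with only logarithmic dependence on the number of cells. Second, we derive **matching upper and lower bounds** on the PCA error. Third, we show that **retained energy does not certify retrieval quality**.

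**Contribution** We give the worst-case reconstruction error of blockwise PCA on FDE matrices, up to constants. Our main technical contribution is the surface area–entropy inequality of Theorem 4.1. The best earlier estimate we know for the noise sensitivity of these partitions is $O(n\sqrt{\delta\log n})$, obtained by applying Kane's theorem [14] to each cell. We improve it to the optimal $O(\sqrt\delta\log n)$.

## 2 PRELIMINARIES

### 2.1 Fixed-Dimensional Encoding

A document $P$ is a nonempty list of at most $n$ unit vectors in $\mathbb R^d$, where $n\ge2$. For a query $Q$, $\mathrm{MaxSim}(Q,P)=\sum_{q\in Q}\max_{p\in P}\langle q,p\rangle$. We identify the $B=2^k$ buckets with $\{\pm1\}^k$ and write $h$ for Hamming distance. One repetition has three steps.

1. **Partitioning.** A hash $\phi(p)=(\operatorname{sign}\langle g_i,p\rangle)_{i\le k}$ gives each token a signature. In SimHash [5], the $g_i$ are independent standard Gaussians.
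2. **Aggregation and filling.** For an occupied bucket $x$, $\tilde p_x$ is the mean of its tokens. For an empty bucket, $\tilde p_x$ is the first token of $P$ whose signature is nearest to $x$.
3. **Projection.** A map $\psi$ multiplies by an independent $d_{\rm proj}\times d$ Rademacher matrix scaled by $d_{\rm proj}^{-1/2}$. The document encoding is $F(P)=(\psi(\tilde p_x))_x$. A query token $q$ contributes $\psi(q)$ to bucket $\phi(q)$ only.

Scores are inner products of encodings, averaged over $R$ repetitions. Step 2 is our default rule. A *general filling rule* may put any convex combination of the nearest tokens in an empty bucket, chosen independently of $\psi$. This covers the random surrogates of [1].

**Matrix Notation.** A corpus is a multiset of $N$ documents. Stacking their encodings gives $\mathscr P=[\mathscr P^{(1)}\mid\cdots\mid\mathscr P^{(R)}]$. The normalized errors of blockwise and full PCA are
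$$\mathrm{Res}_E(\mathscr P^{(1)})=\frac1{NB}\sum_{\ell>E}\sigma_\ell(\mathscr P^{(1)})^2,\qquad \mathrm{Res}_{RE}(\mathscr P)=\frac1{NRB}\sum_{\ell>RE}\sigma_\ell(\mathscr P)^2 .$$
Since $1-n/B\le\mathbb E\,\mathrm{Res}_0\le1$, they measure the fraction of energy lost when $n\ll B$.

### 2.2 Fourier Analysis on the Buckets

We follow [17]. A vector-valued function on the cube expands as $g=\sum_{S\subseteq[k]}\hat g(S)\chi_S$, where $\chi_S(x)=\prod_{i\in S}x_i$ are the Walsh functions. Put $\mathrm{Tail}_L(g)=\sum_{|S|>L}\|\hat g(S)\|^2$.

In expectations, $x$ is uniform, and $y$ is obtained from $x$ by flipping each coordinate independently with probability $\delta\le1/2$. We set $\rho=1-2\delta$, so $\arccos\rho\le\pi\sqrt\delta$. Then
$$\mathbb E\|g(x)-g(y)\|^2=2\sum_S(1-\rho^{|S|})\|\hat g(S)\|^2. \tag{1}$$
We write $x^{\oplus i}$ for $x$ with coordinate $i$ flipped, and $\odot$ for the coordinatewise product. The letters $c$ and $C$ denote positive universal constants.

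## 3 OVERVIEW OF RESULTS

We parametrize the number of retained components by an integer $L\ge1$:
$$E_L=d_{\rm proj}\binom{k}{\le L},\qquad \binom{k}{\le L}=\sum_{\ell\le L}\binom k\ell .$$
For $L\le c_0k$, with $c_0$ universal, the worst-case fraction of energy lost is as follows.

| Encoding | Loss at rank $E_L$ |
|---|---|
| Surrogate filling, SimHash | $\Theta(\alpha)$, where $\alpha=\min\{1,\sqrt{\ln n/L}\}$ |
| Surrogate filling, arbitrary hyperplanes | $\Theta(\omega)$, where $\omega=\min\{1,\ \ln n/\sqrt L,\ \sqrt{k\ln n}/L\}$ |
| Zero filling, SimHash | $1-E_L/(Bd_{\rm proj})$ |

For example, score accuracy $\epsilon$ is obtained in [1, Theorem 4.1] with $k=\Theta(\epsilon^{-2}\ln n)$, so $B=n^{\Theta(1/\epsilon^2)}$. By the first row, $d_{\rm proj}\,n^{O(\log(1/\epsilon))}$ components keep 99% of the expected energy of any corpus.

## 4 NOISE STABILITY OF HAMMING VORONOI PARTITIONS

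We first bound the boundary of the partition created by surrogate filling (§4.1). We then record two consequences outside retrieval (§4.2).

### 4.1 A Surface Area–Entropy Inequality

Fix an ordered set $\mathcal X\subseteq\{\pm1\}^k$ of *sites*. Let $J(x)$ be the first site nearest to $x$. Define
$$\mu_s=\Pr[J(x)=s],\qquad H=\sum_{s\in\mathcal X}\mu_s\ln\frac1{\mu_s}\le\ln|\mathcal X|.$$
Let $\mathrm{Sens}(x)=\{i:J(x^{\oplus i})\ne J(x)\}$ and $\mathrm{sens}(x)=|\mathrm{Sens}(x)|$. The quantity $\mathbb E\sqrt{\mathrm{sens}}$ is Talagrand's Boolean surface area [19], applied to a partition.

**Theorem 4.1.** *For every $k$ and every ordered set of sites,*
$$\mathbb E\sqrt{\mathrm{sens}(x)}\le\frac8{\sqrt\pi}\,H,\qquad \mathbb E\,\mathrm{sens}(x)\le\sqrt{2kH}.$$

The proof is in Appendix A. Each cell is monotone toward its site. Hence, if we attach nonnegative coordinate weights to each site, the weighted boundary equals a correlation with a linear function, which the entropy controls. The main step is to find weights of small norm that detect neighboring sites at all distances simultaneously.

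**Corollary 4.2.** *For every $\delta\le1/2$,*
$$\Pr[J(x)\ne J(y)]\le\min\big\{3.2\,H\arccos\rho,\ \delta\sqrt{2kH}\big\},\qquad \mathbb E\,h(J(x),J(y))\le k\sqrt H\arccos\rho .$$

### 4.2 Consequences Beyond Retrieval

A Boolean function has a *nearest-neighbor representation with $n$ Boolean anchors* if its value is the label of the nearest of $n$ labeled points of the cube [8]. DiCicco, Podolskii and Reichman [7] ask how such representations relate to other complexity measures and to learning.

**Corollary 4.3.** *Every such function $f$ satisfies $\Pr[f(x)\ne f(y)]\le11\sqrt\delta\ln n$. The class is agnostically learnable under the uniform distribution, to excess error $\epsilon$, in time $k^{O(\epsilon^{-4}\ln^2n)}$.*

**Corollary 4.4.** *Project a 0/1-polytope with $n\ge2$ vertices onto a uniformly random plane. The resulting polygon has at most $21\ln n$ vertices in expectation.*

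Corollary 4.4 makes the $O(k)$ bound of Black and Criado [3], for 0/1-polytopes in $\mathbb R^k$, independent of the dimension. All three corollaries are proved in Appendix B.

**Remark 1.** *Both logarithms are optimal. The parity of $M$ majorities on long disjoint odd blocks has $2^M$ Boolean anchors and noise sensitivity $\Omega(\min\{1,M\sqrt\delta\})$. A generic shadow of a cube has $2\log_2n$ vertices. It is also essential that the anchors are Boolean, since parity has a representation with $k+1$ real anchors [8].*

## 5 DIMENSIONALITY REDUCTION FOR THE FDE MATRIX

We now bound the PCA error from above (§5.1) and below (§5.2), and compare with zero filling (§5.3).

### 5.1 Upper Bounds for Every Corpus

**Theorem 5.1.** *Let $1\le L\le k$, and fix any corpus.*

*(a) For every fixed hash $\phi$, $\ \mathbb E_\psi\,\mathrm{Res}_{E_L}(\mathscr P^{(1)})\le C\omega$.*

*(b) For SimHash with any general filling rule, $\ \mathbb E\,\mathrm{Res}_{E_L}(\mathscr P^{(1)})\le C\alpha$.*

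*Both bounds already hold for the projection onto Walsh functions of degree at most $L$.*

The proof is in Appendix C. The bounds do not depend on $N$ or $d$, and the Walsh projection needs no fitting.

**Remark 2.** *AC-FDE selects $R$ of $R^{(\rm cand)}$ repetitions by looking only at their hashes. Part (a) is unaffected by any such selection. Since errors are nonnegative, part (b) holds for the average over selected blocks with an extra factor $R^{(\rm cand)}/R$, which is 10 in [1].*

### 5.2 Matching Lower Bounds

Let $\mathcal C_V$ be the corpus of all lists of $n$ distinct standard basis vectors of $\mathbb R^V$. It models exact matching over a vocabulary of size $V$.

**Theorem 5.2.** *There is a universal $c_0>0$ such that the following hold for all $n\ge2$, $d_{\rm proj}$, $R$ and $1\le L\le c_0k$.*

*(a) For some $d$, some corpus and some hyperplanes, $\ \mathbb E\,\mathrm{Res}_{RE_L}(\mathscr P)\ge c\,\omega$.*

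*(b) For some $d$ and some corpus, SimHash gives $\ \mathbb E\,\mathrm{Res}_{RE_L}(\mathscr P)\ge c\,\alpha$.*

The proof is in Appendix D. The case $R=1$ matches Theorem 5.1. For general $R$, even full-matrix PCA improves on the fixed Walsh projection by only a constant factor in the worst case.

### 5.3 The Role of Surrogate Filling

**Proposition 5.3.** *Encode $\mathcal C_V$ with SimHash, but fill empty buckets with zeros, and call the matrix $\mathscr P_0$. As $V\to\infty$, $\mathscr P_0^\top\mathscr P_0/N$ converges in probability to a positive multiple of the identity.*

The stable rank therefore tends to the full dimension $RBd_{\rm proj}$, and $E$ components keep only a fraction $E/(Bd_{\rm proj})$ of a block's energy. This corpus violates the collinearity hypothesis of [1, Theorem 5.1]. After surrogate filling, the same corpus obeys our Theorem 5.1. The proof is in Appendix D.1.

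## 6 QUERY PROCESSING AFTER COMPRESSION

Let $\Pi$ project onto the top $E$ right singular vectors of a block. The compressed score of that block is $\langle F(Q),\Pi F(P)\rangle$. Here we use independent SimHash repetitions and fit PCA on the whole corpus.

**Theorem 6.1.** *Fix $n\ge2$, $d_{\rm proj}$ and $\eta\in(0,1)$. There are $L\ge1$ and $\gamma>0$ such that, for every sufficiently large $k$, some rank $E\le E_L$ has the following properties on $\mathcal C_V$ for all sufficiently large $V$.*

1. *$\mathbb E\,\mathrm{Res}_E(\mathscr P^{(1)})\le\eta$.*
2. *For every query $Q=\{e_v\}$ and document $P$, the expected compressed score is at most $-\gamma k^{L/2}$ if $\mathrm{MaxSim}(Q,P)=1$, and lies in $[-\eta,\eta]$ if $\mathrm{MaxSim}(Q,P)=0$.*

*With probability tending to one as $R\to\infty$, the uncompressed FDE ranks all matching documents first for every such query, and the compressed FDE ranks them all last.*

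The proof is in Appendix E. Reconstruction error averages over all $2^k$ buckets, whereas an exact match reads one of at most $n$ occupied buckets. The truncated Walsh expansion diverges at those buckets. This is a bias, so more repetitions do not remove it.

**Remark 3.** *These results concern the many-bucket regime in which FDE has approximation guarantees. Our constants give no information at a practical setting such as $k=5$, and the hard corpora have large $d$. Theorem 6.1 therefore does not conflict with the experiments of [1].*

## 7 RELATED WORK

**Fixed-dimensional encodings** MUVERA [6] approximates MaxSim in dimension $n^{O(1/\epsilon^2)}$. Jayaram [11] and Jayaram et al. [12] prove lower bounds for approximating every score, the latter with exponent approaching $1/\epsilon^2$. Those results concern the score matrix. To our knowledge, the only earlier bounds on the spectrum of the document FDE matrix are the conditional ones in [1]. Herman [9] shows that anisotropic tokens can invert the rankings of an uncompressed FDE. In Theorem 6.1, the uncompressed ranking is correct and PCA causes the inversion.

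**Noise sensitivity** Peres [18] proved noise sensitivity $O(\sqrt\delta)$ for halfspaces, and Kane [14] proved $O(\sqrt{\delta\log n})$ for intersections of $n$ halfspaces. Boolean surface area has recently been studied for polynomial threshold functions [4], and the size of nearest-neighbor representations in [2; 7; 8].

**Techniques** Turning influence into linear correlation by monotonicity is classical and is central to [14]. We also use the level-one inequality [17] and the semigroup formula of Ivanisvili, van Handel and Volberg [10]. The weights in Lemma A.3 charge each distance scale to local volume growth, an idea related to measured descent [16].

## 8 CONCLUSION

Surrogate filling makes every FDE block with sufficiently many buckets compressible. We determined the worst-case rate for both random and arbitrary hyperplanes through an isoperimetric inequality for Voronoi partitions. Small reconstruction error nevertheless does not protect rankings. The sharp rate for small token dimension $d$, and for $L>c_0k$, remains open.

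## A PROOF OF THEOREM 4.1

We begin with three lemmas. Say that $s$ *beats* $t$ at $x$ if $h(x,s)<h(x,t)$, or if the distances are equal and $s$ precedes $t$. Note that $\mu_s>0$, because $J(s)=s$.

**Lemma A.1 (Boundary structure).** *Let $s=J(x)$.*

*(i) If $t=J(x^{\oplus i})\ne s$, then $x_i=s_i\ne t_i$.*

*(ii) If $t$ is as in (i), or $t$ is any site nearest to $x$, then $h(s,t)\le2\,\mathrm{sens}(x)$.*

*Proof.* For $t$ to overtake $s$, the flip must increase $h(x,s)-h(x,t)$. This happens only when $x_i=s_i\ne t_i$, which proves (i).

For (ii), let $D=\{l:x_l=s_l\ne t_l\}$. Since $h(x,s)\le h(x,t)$, we have $|D|\ge h(s,t)/2$. Flipping any $l\in D$ increases $h(x,s)-h(x,t)$ by exactly 2. In both cases of (ii), $t$ then beats $s$. Hence $D\subseteq\mathrm{Sens}(x)$. □

**Lemma A.2 (Weighted boundary).** *For any vectors $a_s\in\mathbb R_{\ge0}^k$, $s\in\mathcal X$,*
$$\mathbb E\sum_{i\in\mathrm{Sens}(x)}a_{J(x),i}\le\sum_s\mu_s\|a_s\|_2\sqrt{2\ln(1/\mu_s)}.$$

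*Proof.* Fix $i$ and consider $a_{J(x),i}\,J(x)_i\,x_i$. If $i\notin\mathrm{Sens}(x)$, its values at $x$ and $x^{\oplus i}$ cancel. Otherwise it equals $a_{J(x),i}$, by Lemma A.1(i). So the left side is
$$\sum_s\mu_s\,\mathbb E[X_s\mid J(x)=s],\qquad X_s=\langle a_s\odot s,\,x\rangle .$$
For $\tau>0$, Jensen's inequality gives
$$\exp\big(\tau\,\mathbb E[X_s\mid J(x)=s]\big)\le\mu_s^{-1}\,\mathbb Ee^{\tau X_s}\le\mu_s^{-1}e^{\tau^2\|a_s\|_2^2/2}.$$
Take logarithms and optimize $\tau$. □

**Lemma A.3 (Multiscale weights).** *There are $a_s\in\mathbb R^k_{\ge0}$ with $\|a_s\|_2^2\le4\ln(1/\mu_s)$ and*
$$a_{s,i}+a_{t,i}\ge\sqrt{\pi/h(s,t)}\qquad\text{whenever }s_i\ne t_i .$$

*Proof.* For $\beta\ge0$, define a probability measure on the sites by
$$\nu_s^\beta(u)=\frac{\mu_ue^{-\beta h(s,u)}}{Z_s(\beta)},\qquad Z_s(\beta)=\sum_{u\in\mathcal X}\mu_ue^{-\beta h(s,u)}.$$
Set
$$A_{s,i}(\beta)=\nu_s^\beta\{u:u_i\ne s_i\},\qquad a_{s,i}=\int_0^\infty A_{s,i}(\beta)\,\beta^{-1/2}\,d\beta .$$

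**Step 1: Norm.** If $0\le A\le1$ and $\int_0^\infty A=m$, then $\int_0^\infty A(\beta)\beta^{-1/2}d\beta\le\int_0^m\beta^{-1/2}d\beta=2\sqrt m$, because $\beta^{-1/2}$ decreases. Also,
$$\sum_iA_{s,i}(\beta)=\sum_u\nu_s^\beta(u)\,h(s,u)=-\frac{d}{d\beta}\ln Z_s(\beta).$$
Since $Z_s(0)=1$ and $Z_s(\infty)=\mu_s$,
$$\|a_s\|_2^2\le4\int_0^\infty\sum_iA_{s,i}(\beta)\,d\beta=4\ln(1/\mu_s).$$

**Step 2: Separation.** Let $s_i\ne t_i$ and $r=h(s,t)$. Fix $\beta$, and assume by symmetry that $Z_t(\beta)\le Z_s(\beta)$. The triangle inequality gives $\nu_t^\beta\ge e^{-\beta r}\nu_s^\beta$ pointwise. Therefore
$$A_{t,i}(\beta)=\nu_t^\beta\{u:u_i=s_i\}\ge e^{-\beta r}\big(1-A_{s,i}(\beta)\big).$$
Thus $A_{s,i}(\beta)+A_{t,i}(\beta)\ge e^{-\beta r}$ for every $\beta$. Finally, $\int_0^\infty e^{-\beta r}\beta^{-1/2}d\beta=\sqrt{\pi/r}$. □

*Proof of Theorem 4.1.* Use the weights of Lemma A.3. Exchanging $x$ and $x^{\oplus i}$, then applying Lemmas A.1 and A.3, gives
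$$\begin{aligned}\mathbb E\sum_{i\in\mathrm{Sens}(x)}a_{J(x),i}&=\frac12\,\mathbb E\sum_{i\in\mathrm{Sens}(x)}\big(a_{J(x),i}+a_{J(x^{\oplus i}),i}\big)\\&\ge\frac12\,\mathbb E\sum_{i\in\mathrm{Sens}(x)}\sqrt{\frac{\pi}{2\,\mathrm{sens}(x)}}=\sqrt{\frac\pi8}\;\mathbb E\sqrt{\mathrm{sens}(x)} .\end{aligned}$$
By Lemma A.2, the left side is at most $\sqrt8\,H$. This proves the first inequality. For the second, take $a_{s,i}=1$ in Lemma A.2 and apply Jensen's inequality. □

## B PROOFS OF COROLLARIES 4.2–4.4

Let $T_\rho g(x)=\mathbb E[g(y)\mid x]$, $D_ig(x)=\frac12(g(x)-g(x^{\oplus i}))$ and $\|\nabla g\|^2=\sum_i\|D_ig\|^2$. The next lemma follows from the formula of [10]. We include the argument.

**Lemma B.1.** *For $g$ with values in a Euclidean space, $\mathbb E\|g-T_\rho g\|\le\arccos(\rho)\,\mathbb E\|\nabla g\|$.*

*Proof.* Let $\xi$ have independent $\pm1$ coordinates of mean $\rho$. Checking on each $\chi_S$ shows that
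$$\frac d{d\rho}T_\rho g(x)=\frac1{1-\rho^2}\,\mathbb E_\xi\sum_i(\xi_i-\rho)\,D_ig(x\odot\xi).$$
The point $x\odot\xi$ is uniform and independent of $\xi$. The variables $\xi_i-\rho$ are independent and centered, with variance $1-\rho^2$. Cauchy–Schwarz in $\xi$ gives $\mathbb E\|\frac d{d\rho}T_\rho g\|\le(1-\rho^2)^{-1/2}\,\mathbb E\|\nabla g\|$. Integrate from $\rho$ to 1. □

*Proof of Corollary 4.2.* If $\|g\|\equiv1$, Lemma B.1 gives
$$1-\mathbb E\langle g(x),g(y)\rangle=\mathbb E\langle g,g-T_\rho g\rangle\le\arccos(\rho)\,\mathbb E\|\nabla g\|. \tag{2}$$
Take $g=e_J$, the indicator vector of the cell. The left side of (2) is $\Pr[J(x)\ne J(y)]$, and $\|\nabla g\|^2=\mathrm{sens}/2$. Theorem 4.1 and $8/\sqrt{2\pi}<3.2$ give the first bound. By (1) and $1-\rho^{|S|}\le2\delta|S|$, the same probability is at most $2\delta\,\mathbb E\|\nabla g\|^2\le\delta\sqrt{2kH}$.

Next take $g=J/\sqrt k$. The left side of (2) is $2\,\mathbb E\,h(J(x),J(y))/k$. Lemma A.1(ii) gives $\|\nabla g\|^2\le2\,\mathrm{sens}^2/k$, so $\mathbb E\|\nabla g\|\le2\sqrt H$. □

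*Proof of Corollary 4.3.* The value $f(x)$ is determined by $J(x)$, and $3.2\pi<11$. By (1) with $\rho=1-1/L$, we get $\mathrm{Tail}_L(f)=O(\ln n/\sqrt L)$. This is at most $\epsilon^2$ for some $L=O(\epsilon^{-4}\ln^2n)$. By [13], a class within $L^2$ distance $\epsilon$ of degree-$L$ polynomials is agnostically learnable to excess error $O(\epsilon)$ in time $\mathrm{poly}(k^L,1/\epsilon)$. □

*Proof of Corollary 4.4.* Rescale the vertices to $\mathcal X\subseteq\{\pm1\}^k$. Up to an invertible linear map, the projection is $s\mapsto(\langle g,s\rangle,\langle g',s\rangle)$ for independent standard Gaussians $g,g'$. Let $J_\theta$ maximize $\langle g\cos\theta+g'\sin\theta,s\rangle$ over $\mathcal X$. For each $\theta$, it is almost surely unique.

Repeat each coordinate of the sites $K$ times, apply Corollary 4.2 with $\rho=\cos\tau$, and let $K\to\infty$. The central limit theorem gives $\Pr[J_\theta\ne J_{\theta+\tau}]\le3.2\,\tau\ln n$ for $0\le\tau\le\pi/2$.

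Around $T\ge4$ equally spaced angles, the expected number of changes is therefore at most $6.4\pi\ln n$. Almost surely, this number is at least the polygon's vertex count for all large $T$. Fatou's lemma finishes the proof. □

## C PROOF OF THEOREM 5.1

The $\mathbb R^{d_{\rm proj}}$-valued functions of degree at most $L$ form a subspace of dimension $E_L$. Since $\mathbb E\|\psi(v)\|^2=\|v\|^2$, the squared distance from $F(P)$ to this subspace has mean $B\,\mathrm{Tail}_L(\tilde p)$ over $\psi$. PCA does at least as well as any fixed subspace, so it suffices to bound this tail for one document.

The tail is at most 1. With $\delta=1/(2L)$, equation (1) also gives
$$\mathrm{Tail}_L(\tilde p)\le\mathbb E\|\tilde p_x-\tilde p_y\|^2 .$$
Let the sites be the occupied buckets, ordered by first occurrence in $P$. Then $H\le\ln n$.

**Part (a).** On empty buckets, $\tilde p_x$ is determined by $J(x)$. Hence
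$$\mathbb E\|\tilde p_x-\tilde p_y\|^2\le4\Pr[J(x)\ne J(y)]+8\min\{1,n/B\}.$$
Corollary 4.2 bounds the first term by $C\min\{\ln n/\sqrt L,\sqrt{k\ln n}/L\}$. Considering $n\le\sqrt B$ and $n>\sqrt B$ separately shows that the second is $O(\sqrt{\ln n/k})$. Since $L\le k$, it is absorbed by the same bound.

**Part (b).** Let $\theta(p,p')$ be the angle between two tokens, and put
$$\Delta=\max_{p,p'\in P}\Big(\frac{\theta(p,p')}\pi-\frac{h(\phi(p),\phi(p'))}k\Big).$$
Under SimHash, each of these at most $n^2$ variables is centered and subgaussian with variance proxy $1/(4k)$. Thus $\mathbb E\Delta\le\sqrt{\ln n/k}$.

Suppose $\phi(p)$ is a site nearest to $x$ and $\phi(p')$ is a site nearest to $y$. Lemma A.1(ii) and $\|p-p'\|\le\theta(p,p')$ give
$$\|p-p'\|\le\pi\Delta+\frac\pi k\Big(2\,\mathrm{sens}(x)+h(J(x),J(y))+2\,\mathrm{sens}(y)\Big).$$
By convexity, the same bound holds for $\|\tilde p_x-\tilde p_y\|$, which is also at most 2. Theorem 4.1 and Corollary 4.2 now yield
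$$\mathbb E\,\mathrm{Tail}_L(\tilde p)\le2\pi\sqrt{\ln n}\Big(\arccos\rho+\frac{1+4\sqrt2}{\sqrt k}\Big)\le C\sqrt{\frac{\ln n}L}. \tag{3}$$
This used only that each $\tilde p_x$ is a convex combination of tokens whose signatures are nearest to $x$. □

## D PROOFS OF THEOREM 5.2 AND PROPOSITION 5.3

### D.1 The Limiting Spectrum

A *template* is a random list $(s_1,\dots,s_n)$ of signatures, with rational probabilities, whose law is invariant under sign flips and permutations of the coordinates. The list determines weights $w(x)\in\mathbb R^n$ with $\tilde p_x=\sum_jw_j(x)p_j$. Put $\lambda_S=\mathbb E\|\hat w(S)\|^2$, which depends only on $|S|$.

We realize templates in two ways.

- **SimHash.** Basis vectors have independent uniform signatures. So $\mathcal C_V$ realizes the template of independent uniform points.
- **Chosen hyperplanes.** For any template, take basis vectors $e_{(s,j,v)}$ indexed by $\{\pm1\}^k\times[n]\times[V]$. In every repetition use $g_i=\sum_{s,j,v}s_i\,e_{(s,j,v)}$, so that $\phi(e_{(s,j,v)})=s$. Choose the corpus so that a uniform document is $(e_{(s_j,j,v_j)})_{j\le n}$, with $(s_j)$ drawn from the template and the $v_j$ independent and uniform.

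**Lemma D.1.** *In both cases, as $V\to\infty$,*
$$\frac{\mathscr P^\top\mathscr P}{NB}\longrightarrow I_R\otimes K\otimes\frac{I_{d_{\rm proj}}}{d_{\rm proj}}\quad\text{in probability},\qquad K(x,x')=\frac{\mathbb E\langle w(x),w(x')\rangle}B .$$
*Moreover, $K\chi_S=\lambda_S\chi_S$.*

*Proof.* The projected basis vectors are independent across tokens and repetitions. They are centered, with covariance $I/d_{\rm proj}$. So the left side has the stated mean.

Each entry is an average over documents of bounded terms, and documents with no common token give independent terms. Two uniform documents share a token with probability at most $n^2/V$. Hence every entry has variance tending to zero.

Finally, $K(x,x')$ depends only on $x\odot x'$. Its eigenvectors are thus the $\chi_S$, with eigenvalues $\chi_S^\top K\chi_S/B=\lambda_S$. □

*Proof of Proposition 5.3.* The lemma applies equally when $w(x)=0$ on empty buckets. Then $w(x)$ and $w(x')$ have disjoint supports for $x\ne x'$. So $K$ is diagonal, and its diagonal is constant and positive. □

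### D.2 The Fourier Tail for Random Sites

For a list of signatures, let $j(x)$ be the index of the first one nearest to $x$. Write $T(\ell)=\mathbb E\,\mathrm{Tail}_\ell(e_{j(\cdot)})$.

**Lemma D.2.** *There are universal $C_1\in\mathbb N$ and $c_1>0$ with the following property. If $2\le m\le2^L$ and $r\ge C_1L$, then $m$ independent uniform points of $\{\pm1\}^r$ satisfy $T(L)\ge c_1\sqrt{\ln m/L}$.*

*Proof.* Let $\delta=\kappa/L$, with $\kappa\le1/4$ chosen below, and let $C_1\ge16/\kappa$. By Chebyshev's inequality, with probability at least $3/4$ the distance $z=h(x,y)$ satisfies $8\le\delta r/2\le z\le r/2$. Fix such $x,y$ and put $u=r-z$. Then
$$\langle x,s_l\rangle=U_l+Y_l,\qquad\langle y,s_l\rangle=U_l-Y_l,$$
where the $U_l$ are sums of $u$ random signs, the $Y_l$ are sums of $z$ random signs, and all are independent. By the Paley–Zygmund inequality, a sum of $v$ random signs exceeds $\sqrt{v/2}$ with probability at least $1/24$.

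**Step 1: The second largest $U_l$ is large.** Let $b=\max\{1,\lfloor\log_{24}m\rfloor\}\le u$ and $a_0=\sqrt{ub}/2$. Split the $u$ signs into $b$ groups, each of size at least $u/(2b)$. This gives $\Pr[U_l\ge a_0]\ge24^{-b}\ge1/(12m)$. Thus, with probability at least $1/700$, at least two of the $U_l$ reach $a_0$.

**Step 2: The top gap is often small.** Let $l_1$ be the first maximizer of $U_l$, and $l_2$ the first maximizer among the other indices. Condition on $l_1$ and $(U_l)_{l\ne l_1}$, with $U_{l_2}\ge a_0$. Then $U_{l_1}$ is a sum $U$ of $u$ signs conditioned on $U\ge a'$, for some $a'\in\{U_{l_2},U_{l_2}+2\}$. For attainable values $a\ge a_0$,
$$\frac{\Pr[U=a+2]}{\Pr[U=a]}=\frac{u-a}{u+a+2}\le1-\frac{a_0}u .$$
Take $t=\lfloor\sqrt z/2\rfloor\ge\sqrt z/4$. It follows that $U_{l_1}-U_{l_2}\le2t\le\sqrt z$ with conditional probability at least
$$1-e^{-ta_0/u}\ge c\sqrt{\delta\ln m},$$
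where we used $\delta\ln m\le1$.

**Step 3: The nearest point changes.** Given all the $U_l$, we have $|Y_{l_1}-Y_{l_2}|>\sqrt z$ with probability at least $1/12$.

Suppose one index $l$ is nearest to both $x$ and $y$. Then $U_l-U_{l'}\ge|Y_l-Y_{l'}|$ for all $l'$. Taking $l'=l_1$ forces $(U_l,Y_l)=(U_{l_1},Y_{l_1})$. Taking $l'=l_2$ then contradicts the events above. Therefore
$$\Pr[j(x)\ne j(y)]\ge c_2\sqrt{\delta\ln m},$$
with $c_2>0$ independent of $\kappa$.

**Step 4: From noise to degree.** Apply (3) to the document $(e_1,\dots,e_m)$ and the function $e_{j(x)}$. Together with $T(0)\le1$, it gives $T(\ell)\le C_2\sqrt{\ln m/(\ell+1)}$. By (1),
$$\Pr[j(x)\ne j(y)]\le2\delta\sum_{\ell=0}^{L-1}T(\ell)+T(L)\le4C_2\,\delta\sqrt{L\ln m}+T(L).$$
Hence $T(L)\ge(c_2\sqrt\kappa-4C_2\kappa)\sqrt{\ln m/L}$. Choose $\kappa$ small enough. □

### D.3 Proof of Theorem 5.2

We may assume $n\le2^L$. Otherwise we use documents of $2^L$ tokens, for which both rates are already at least $\ln2$. Thus $\alpha=\sqrt{\ln n/L}$ and $\omega\ge\sqrt{\ln2}\,\alpha$. Let $c_0\le\min\{1/10,1/C_1\}$.

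**Step 1: Reduction to the Fourier tail.** Consider any template with at most $n$ points. By Lemma D.1 and boundedness,
$$\lim_{V\to\infty}\mathbb E\,\mathrm{Res}_{RE_L}(\mathscr P)=\min_{|\mathcal A|=\binom k{\le L}}\ \sum_{S\notin\mathcal A}\lambda_S .$$
Since $L\le k/10$, we have $\binom k\ell\ge4\binom k{\le L}$ for $L<\ell\le k/2$. So $\mathcal A$ misses at least three quarters of each such level.

The functions $w$ and $e_{j(\cdot)}$ differ only on occupied buckets, so their squared $L^2$ distance is at most $2n/B$. Using $\|a\|^2\ge\frac12\|b\|^2-\|a-b\|^2$, the limit is at least
$$\tfrac38\big(T(L)-T(k/2)\big)-2n/B .$$
By Theorem 4.1, $T(k/2)\le\frac2k\,\mathbb E\|\nabla e_{j(\cdot)}\|^2\le\sqrt{2\ln n/k}$. Also, $n/B\le k^{-1/2}$. Therefore
$$\lim_{V\to\infty}\mathbb E\,\mathrm{Res}_{RE_L}(\mathscr P)\ge\tfrac38T(L)-C\sqrt{c_0}\,\alpha. \tag{4}$$

**Step 2: SimHash.** For $\mathcal C_V$, Lemma D.2 gives $T(L)\ge c_1\alpha$. With $c_0$ small and $V$ large, (4) proves (b).

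**Step 3: Chosen hyperplanes.** Put
$$M=\min\big\{\lfloor\log_2n\rfloor,\ \lfloor k/(C_1L)\rfloor\big\},\qquad m=\lfloor n^{1/M}\rfloor .$$
Then $m\ge2$ and $\ln m\ge\ln n/(2M)$. Split the coordinates at random into $M$ groups of fixed sizes, each at least $C_1L$. Draw $m$ independent uniform words on each group. The template lists all $m^M\le n$ concatenations in lexicographic order.

The first nearest concatenation consists of the first nearest word in each group. So $e_{j(\cdot)}$ is a tensor product of $M$ independent functions, each covered by Lemma D.2. A set of size at most $L$ meets every group in at most $L$ elements. Hence
$$T(L)\ge1-\Big(1-c_1\sqrt{\ln m/L}\Big)^M\ge c\min\Big\{1,\sqrt{M\ln n/L}\Big\}.$$
By the choice of $M$, the right side is $\Omega(\omega)$. With $c_0$ small and $V$ large, (4) proves (a). □

## E PROOF OF THEOREM 6.1

We use the template of independent uniform points, and write $\lambda_\ell$ for $\lambda_S$ with $|S|=\ell$. Asymptotic notation refers to $k\to\infty$ with $n$ and $L$ fixed.

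**Step 1: Choice of $L$.** Let $G_1,\dots,G_n$ be independent standard Gaussians, and let $\mathrm{He}_\ell$ be the monic Hermite polynomials. The Gaussian shift formula and $e^{tG-t^2/2}=\sum_\ell\mathrm{He}_\ell(G)t^\ell/\ell!$ give, for all real $t$,
$$f(t):=\Pr\Big[G_1+t>\max_{l\ge2}G_l\Big]=\sum_{\ell\ge0}f_\ell t^\ell,\qquad f_\ell=\frac{\mathbb E\big[\mathbf 1\{G_1=\max_lG_l\}\,\mathrm{He}_\ell(G_1)\big]}{\ell!}.$$
The function $f$ is bounded and nonconstant. If only finitely many $f_\ell$ were negative, it would either be a polynomial or be unbounded as $t\to\infty$, and both are impossible. So we can choose $L\ge1$ with $f_L<0$, large enough that the bound in (3) is at most $\eta/2$.

**Step 2: The value at an occupied bucket.** Let $\mathcal K_\ell(z)=\sum_{|S|=\ell}\chi_S(z)$, and for $j\le n$ define
$$b_{j,\ell}=\mathbb E\sum_{|S|=\ell}\hat w_j(S)\chi_S(s_j)=\mathbb E\big[w_j(x)\,\mathcal K_\ell(x\odot s_j)\big].$$
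Cauchy–Schwarz gives $|b_{j,\ell}|\le k^{\ell/2}$.

The recurrence $(\ell+1)\mathcal K_{\ell+1}=\mathcal K_1\mathcal K_\ell-(k-\ell+1)\mathcal K_{\ell-1}$ shows that $k^{-L/2}\mathcal K_L$ is a polynomial in $\mathcal K_1/\sqrt k$ whose coefficients tend to those of $\mathrm{He}_L/L!$. The variables $\langle x,s_l\rangle/\sqrt k$ are independent and asymptotically standard Gaussian. Barring ties, whose probability vanishes, $w_j(x)$ indicates that the $j$th is largest. Since $k^{-L/2}\mathcal K_L$ is bounded in $L^2$, uniform integrability gives
$$b_{j,L}=(f_L+o(1))\,k^{L/2}. \tag{5}$$

**Step 3: The principal subspace.** We have $|b_{j,L}|\le\binom kL\sqrt{\lambda_L}$, so (5) implies $\lambda_L=\Omega(k^{-L})$. Every higher level has a smaller eigenvalue:

- For $L<\ell<k-L$, we have $\lambda_\ell\le1/\binom k\ell=O(k^{-L-1})$.
- For $\ell\ge k-L$, we have $\lambda_\ell\le(1-2^{1-n})^{k-L}+n^2/B$. Indeed, when the signatures are distinct, $w=e_{j(\cdot)}$, and this function ignores every coordinate on which all signatures agree.

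For large $k$, the family $\mathcal A=\{S:\lambda_S\ge\lambda_L\}$ is therefore a union of levels that includes level $L$ and no higher level. Take $E=d_{\rm proj}|\mathcal A|\le E_L$.

The limit matrix in Lemma D.1 has a gap after its $E$th eigenvalue within each block. As $V\to\infty$, $\Pi$ thus converges in probability to the projection $\Pi_{\mathcal A}$ onto the Walsh functions in $\mathcal A$. The expected error tends to
$$\sum_{S\notin\mathcal A}\lambda_S\le\frac\eta2+\lambda_L\sum_{\ell<L}\binom k\ell=\frac\eta2+O(1/k),$$
where we used $\lambda_L\le1/\binom kL$. This proves property 1.

**Step 4: Scores.** For $Q=\{e_v\}$ we have $\|F(Q)\|=1$ and $\|F(P)\|\le\sqrt B$. Replacing $\Pi$ by $\Pi_{\mathcal A}$ changes any expected score by at most $\sqrt B\,\mathbb E\|\Pi-\Pi_{\mathcal A}\|_2$. This tends to zero as $V\to\infty$, uniformly in $Q$ and $P$. With $\Pi_{\mathcal A}$, the score is
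$$\sum_j\langle\psi(e_v),\psi(p_j)\rangle\sum_{S\in\mathcal A}\hat w_j(S)\,\chi_S(\phi(e_v)).$$
If $e_v\notin P$, its expectation is zero. If $e_v=p_j$, its expectation is $b_{j,L}+O(k^{(L-1)/2})$. By (5), property 2 holds with $\gamma=|f_L|/2$.

Without compression, the expected score is zero for a nonmatching document and $\mathbb E\,w_j(s_j)\ge1-n/B$ for a matching one. For fixed $V$ there are finitely many query–document pairs, and the block scores are bounded, independent and identically distributed across repetitions. The law of large numbers gives both ranking statements. □
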